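# The Semidefinite Extension Complexity of the Integer Knapsack Cover Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a semidefinite description of $conv\{x\in\mathbb Z^n_+ : c^Tx\ge b\}$ can be when additional variables are allowed. For distinct integer capacities below $b$, dynamic programming gives a linear formulation of size less than $b^2$. We prove that every semidefinite formulation needs matrices of order $b^{2-o(1)}$ when the capacities are $1,\dots,b-1$, and also for almost all subsets of these capacities. The same tight exponent holds for the corresponding packing, equality, and 0/1 knapsack polytopes, for Gomory's master cyclic group polyhedra, and for the cone of subadditive functions. Semidefinite relaxations that are within a factor $1+\delta$ for all nonnegative costs need order at least $(1/\delta)^{2-o(1)}$ in the worst case. The proof combines a decomposition of semidefinite factorizations with a Ramsey theorem for sum-free sets.

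**Key words.** integer knapsack cover polyhedron, extended formulations, positive semidefinite rank, subadditive functions, Ramsey theory

**AMS subject classifications.** 90C10, 90C22, 90C57, 05D10

## 1. Introduction

This paper determines, up to a factor $b^{o(1)}$, the worst-case size of a smallest semidefinite description of an integer knapsack cover polyhedron with demand $b$. The items $i\in N=\{1,\dots,n\}$ have integer capacities $c_i$, and
$$X=\Big\{x\in\mathbb Z^n_+:\sum_{i\in N}c_ix_i\ge b\Big\},\qquad PX=conv(X).$$
By a reduction of Mazur [15], we may assume that $1\le c_1<\dots<c_n<b$. The *master instance* has all of the capacities $1,\dots,b-1$.

Pochet and Wolsey [19] describe $PX$ completely when each capacity divides the next. Yaman [21] treats arbitrary capacities. She obtains families of $O(n)$ and $O(n^2)$ valid inequalities by rounding and by lifting with subadditive functions, and she notes that these miss some facets. Gomory [9] and Aráoz, Evans, Gomory, and Johnson [2] characterize all facets of master group and knapsack polyhedra through quadratically many subadditivity conditions. Dually, dynamic programming gives a network flow formulation of quadratic size; see Kaibel [13]. We ask whether any complete description is substantially smaller.

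A *semidefinite formulation of size $R$* of a convex set $K$ expresses $K$ as an affine image of an affine section of the cone of $R\times R$ positive semidefinite matrices. Let $\operatorname{sxc}(K)$ be the least such $R$. Linear and second-order cone formulations are special cases. There is reason to hope for a saving here, since a matrix of order $O(b)$ has an entry for every arc of the dynamic programming network.

Pokutta and Van Vyve [20] and Avis and Tiwary [4] prove superpolynomial lower bounds in $n$ for linear formulations of 0/1 knapsack polytopes. Lee, Raghavendra, and Steurer [14] give the first superpolynomial semidefinite bounds for explicit polytopes. Pelleriti and Pokutta [17] prove a semidefinite bound $2^{\Omega(n)}$ for knapsack polytopes with $b=2^{O(n)}$. In terms of the demand, this is an unspecified positive power of $b$. The dimension bound of Gouveia, Robinson, and Thomas [11] gives $\Omega(b)$ for the master instance. We know of no earlier semidefinite bound that is superlinear in $b$. A nearly tight polynomial bound is known for linear formulations of the spanning tree polytope [18].

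We prove that
$$b^{2-o(1)}\le \operatorname{sxc}(PX)<b^2 \tag{1}$$
for the master instance and for almost all subsets of its capacities. Thus semidefinite programming does not improve the exponent of the classical formulation. We obtain the same exponent for the other standard knapsack polytopes on these instances, for master cyclic group polyhedra, and for the cone of subadditive functions. The lower bound for the master instance persists for relaxations with ratio $1+1/(3b)$. All of these results are unconditional.

The bound does not merely reflect the difficulty of optimization. For polynomially bounded nonnegative integer costs, $O(\log b)$ many $(\min,+)$-convolutions of length $O(b)$ suffice to optimize over $X$. A recent algorithm of Zhou, as reported in [6], computes such a convolution in time $O(b^{1.961})$.

The proof has two parts. First, we compress a small semidefinite factorization, by a random linear map, to a finite family of $4\times4$ Gram matrices. The bound on their entries does not depend on the size of the family. Second, a Ramsey theorem gives a subfamily with essentially only seven different matrices, and inclusion–exclusion yields a contradiction.

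Several ingredients have precedents. Splitting a factorization into structured and spread parts is central in [5, 14]. Fawzi [7] and Averkov [3] use Turán's and Ramsey's theorems to bound block sizes in semidefinite formulations. Our Ramsey theorem is of the kind proved by Frankl, Graham, and Rödl [8], and we derive it by the partite construction of Nešetřil and Rödl [16].

Section 2 contains general facts on formulations. Sections 3 and 4 develop the combinatorial and analytic tools, and section 5 combines them into a bound on positive semidefinite rank. Section 6 applies this bound to polyhedra. Section 7 lists open questions.

## 2. General results on formulations

We begin with the classical upper bound.

**Proposition 1.** *$PX$ has a linear formulation with $n(b+1)<b^2$ nonnegative variables.*

*Proof.* Take the nodes $0,\dots,b$. For $k<b$ and $i\in N$, take an arc with label $i$ from $k$ to $\min\{k+c_i,b\}$. The label counts of the paths from $0$ to $b$ belong to $X$ and include all minimal elements of $X$. So it suffices to send a unit flow from $0$ to $b$ and to let $x_i$ be the total flow on arcs with label $i$ plus a nonnegative slack. ∎

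The *psd rank* of a nonnegative matrix $S$ is the least order of positive semidefinite matrices $\Phi_\alpha,\Psi_\beta$ with $S(\alpha,\beta)=\operatorname{tr}(\Phi_\alpha\Psi_\beta)$. We use one direction of the factorization theorem [22, 10].

**Lemma 1.** *Let $f_\alpha$ be finitely many affine functions that are nonnegative on $K$, and let $x^\beta$ be finitely many points of $K$. Then the matrix $(f_\alpha(x^\beta))$ has psd rank at most $\operatorname{sxc}(K)+1$.*

*Proof.* Restrict a formulation to the smallest face of the cone that contains its feasible set. It is then strictly feasible. By semidefinite duality, the value of $f_\alpha$ at the image of a feasible $Y$ is $\operatorname{tr}(\Phi_\alpha Y)+\phi_\alpha$ for some $\Phi_\alpha\succeq0$ and $\phi_\alpha\ge0$. Choose a preimage of each $x^\beta$, and use one more diagonal entry for the constants. ∎

Call $A\subseteq N$ *avoiding* if $b$ is not a nonnegative integer combination of the capacities of the items in $A$. For such a set,
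$$\sum_{i\in N}c_ix_i+\sum_{i\notin A}x_i\ge b+1 \tag{2}$$
is valid for $PX$, since a solution that meets the demand exactly must use an item outside $A$. These inequalities alone force the lower bound in (1).

Let $N_1$, $N_2$, and $N_3$ be the sets of items with capacities in $[0.26b,0.28b]$, $[0.31b,0.33b]$, and $[0.40b,0.42b]$, respectively. An *exact triple* consists of one item from each $N_j$ and has total capacity $b$. Let $t$ be the number of exact triples.

**Lemma 2.** *A set $A\subseteq N_1\cup N_2\cup N_3$ is avoiding if and only if it contains no exact triple.*

*Proof.* Two items from these classes have total capacity at most $0.84b$, and four have at least $1.04b$. The sums of three interval midpoints, in units of $b/100$, are
$$81,\ 86,\ 91,\ 95,\ 96,\ 100,\ 105,\ 109,\ 114,\ 123.$$
The total capacity of three items is within 3 units of the corresponding sum. So only the choice of one item from each class can give $b$. ∎

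*Example 1.* Let $\mathbf 1_\sigma$ be the incidence vector of an exact triple $\sigma$. Consider the following formulation of size $n$, where the $w_\sigma$ have arbitrary signs:
$$Y=\sum_\sigma w_\sigma\mathbf 1_\sigma\mathbf 1_\sigma^T\succeq0,\qquad\sum_\sigma w_\sigma=1,\qquad x=\operatorname{diag}Y.$$
Two items lie in at most one exact triple, so $w_\sigma=Y_{ik}$ for any two distinct items $i,k\in\sigma$. If $A$ is avoiding, then
$$1\le\sum_{i\notin A}\sum_{k\in N}|Y_{ik}|\le\sum_{i\notin A}\sqrt{x_i}\sum_{k\in N}\sqrt{x_k}\le n\Big(3\sum_{i\notin A}x_i\Big)^{1/2}.$$
So a formulation of linear size contains all exact triples and implies $\sum_{i\notin A}x_i\ge1/(3n^2)$ for all avoiding sets. We will show that, for the master instance, any positive constant on the right-hand side requires nearly quadratic size.

## 3. Sum-free systems

In this section we construct the finite configuration from which our avoiding sets are obtained. In sections 3–5, $p$ is a fixed prime, and $H,U,V,W$ are finite vector spaces over $\mathbb F_p$. Write $[3]=\{1,2,3\}$ and
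$$Z(H)=\{z\in H^3:z_1+z_2+z_3=0\}.$$

A *system* $(H;A_1,A_2,A_3)$ is a space with three subsets. Its *points* are the elements of $Z(H)$. The *type* of a point is
$$J(z)=\{j\in[3]:z_j\in A_j\}.$$
The system is *sum-free* if no point has type $[3]$.

An *affine injection* $e$ of $U$ into $H$ is a triple of maps $e_j(u)=Tu+\beta_j$, where $T$ is linear and injective and $\beta\in Z(H)$. It maps $Z(U)$ into $Z(H)$. It is an *embedding* of $(U;A_1',A_2',A_3')$ into $(H;A_1,A_2,A_3)$ if $e_j^{-1}(A_j)=A_j'$ for all $j$. Embeddings preserve types and are closed under composition.

For a function $\xi$ on $U$, let $\|\hat\xi\|_\infty=\max_\chi|\mathbb E_{u\in U}\,\xi(u)\overline{\chi(u)}|$, where $\chi$ ranges over the characters of $U$. The following construction is in the spirit of Alon [1].

**Lemma 3.** *For every $\eta>0$ there is a sum-free system $(U;B_1,B_2,B_3)$ with $0<|B_j|\le|U|/2$ such that the densities $\mu_j=\frac{|U|}{|B_j|}\mathbf 1_{B_j}$ satisfy $\|\widehat{\mu_j-1}\|_\infty\le\eta$.*

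*Proof.* Let $q$ be a large power of $p$, and let $X_1,X_2,X_3\subset\mathbb F_q$ be disjoint sets of size $\lfloor q/3\rfloor$. Put
$$U=\mathbb F_q^3,\qquad B_j=\{a(1,x,x^2):a\ne0,\ x\in X_j\}.$$
The system is sum-free because Vandermonde matrices with distinct nodes are nonsingular.

A nontrivial character has the form $u\mapsto\psi(h\cdot u)$, where $h\neq0$ and $\psi$ is a nontrivial additive character of $\mathbb F_q$. Its average over $a\ne0$ is $1$ for at most two values of $x$ and is $-1/(q-1)$ otherwise. So its average over $B_j$ is $O(1/q)$. ∎

For an index set $\mathcal L$, let $[w]_\ell\in W^{\mathcal L}$ have $w$ in position $\ell$ and zero elsewhere. Put $a_1=(1,0)$, $a_2=(0,1)$, and $a_3=(-1,-1)$ in $\mathbb F_p^2$.

**Lemma 4.** *Let $(U;A_1^\ell,A_2^\ell,A_3^\ell)$, $\ell\in\mathcal L$, be finitely many sum-free systems, and let $\iota^\ell$ be affine injections of $U$ into a space $H_0$. Define*
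$$e_j^\ell(u)=(\iota_j^\ell(u),[a_j]_\ell)\in H_0\oplus(\mathbb F_p^2)^{\mathcal L}.$$
*Then the sets $A_j=\bigcup_\ell e^\ell_j(A_j^\ell)$ form a sum-free system, and each $e^\ell$ is an embedding.*

*Proof.* For fixed $j$, the images of the maps $e_j^\ell$ are disjoint, so each $e^\ell$ is an embedding. If $[a_1]_{\ell_1}+[a_2]_{\ell_2}+[a_3]_{\ell_3}=0$, then $\ell_1=\ell_2=\ell_3$. So a point of type $[3]$ would come from one of the given systems. ∎

**Theorem 1.** *For every sum-free system $\mathcal A'$ and every $r$, there is a sum-free system $\mathcal A$ with the following property. For every $r$-coloring of the points of $\mathcal A$, there is an embedding $e$ of $\mathcal A'$ into $\mathcal A$ such that the color of $e(z)$ depends only on the type of $z$.*

*Proof.* It suffices to make the points of one type $J\ne[3]$ monochromatic, since the construction can be iterated over the seven types. We may assume that $\mathcal A'$ has a point of type $J$.

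*A product construction.* Let $(W;W_1,W_2,W_3)$ be a system whose set $\Sigma$ of points of type $J$ is nonempty. A *line* in $\Sigma^d\subseteq Z(W^d)$ is obtained by fixing letters in a proper subset of the positions and putting one common variable letter in the others. By the Hales–Jewett theorem [12], there is $d$ such that every $r$-coloring of $\Sigma^d$ has a monochromatic line.

A line $\ell$ defines an affine injection $\iota^\ell$ of $W$ into $W^d$. The word $\iota_j^\ell(w)$ has $w$ in the variable positions and the $j$th components of the fixed letters elsewhere. Put $D_j=W_j^d$ for $j\in J$ and $D_j=W^d\setminus(W\setminus W_j)^d$ for $j\notin J$. Then
$$\iota_j^\ell(w)\in D_j\iff w\in W_j\qquad\text{for all }\ell,\ j,\ w. \tag{3}$$
Every element of $\Sigma^d$ has type $J$ in $(W^d;D_1,D_2,D_3)$. However, this system need not be sum-free.

*Pictures.* Apply the product construction to $\mathcal A'$. Denote the resulting system by $(H_0;D_1,D_2,D_3)$ and the elements of $\Sigma^d$ by $\zeta^1,\dots,\zeta^m$. A *picture* is a sum-free system $(H_0\oplus W;A_1,A_2,A_3)$, for some space $W$, with $A_j\subseteq D_j\times W$. A point of a picture lies *over* its projection to $Z(H_0)$. Lemma 4 and (3) give a picture $\mathcal P_0$ that contains, for each line $\ell$, a copy of $\mathcal A'$ projecting to $\iota^\ell$.

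We construct pictures $\mathcal P_1,\dots,\mathcal P_m$ with the following property. For each $r$-coloring of $\mathcal P_i$, some embedding of $\mathcal P_{i-1}$ preserves the $H_0$-coordinate and gives one color to all points of type $J$ over $\zeta^i$.

Write $\zeta=\zeta^i$ and $\mathcal P_{i-1}=(H_0\oplus W;A_1,A_2,A_3)$. If no point of type $J$ lies over $\zeta$, take $\mathcal P_i=\mathcal P_{i-1}$. Otherwise, apply the product construction to the sets $W_j=\{w:(\zeta_j,w)\in A_j\}$. Let $d'$ be the resulting exponent and $\mathcal L$ the resulting set of lines. Define affine injections into $H_0\oplus W^{d'}\oplus H_0^{\mathcal L}$ by
$$e_j^\ell(h,w)=\big(h,\ \iota^\ell_j(w),\ [h-\zeta_j]_\ell\big).$$
Let $\mathcal P_i$ have the sets $\bigcup_\ell e_j^\ell(A_j)$.

If $e_j^\ell(h,w)=e_j^{\ell'}(h',w')$ with $\ell\ne\ell'$, then $h=h'=\zeta_j$. By (3), $w\in W_j$ if and only if $w'\in W_j$. Hence each $e^\ell$ is an embedding.

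Suppose that $\mathcal P_i$ has a point with components $e_j^{\ell_j}(h_j,w_j)$, where $(h_j,w_j)\in A_j$ for all $j$. Choose $j\notin J$. Since $h_j\in D_j$ and $\zeta_j\notin D_j$, the vector $[h_j-\zeta_j]_{\ell_j}$ is nonzero. It must be canceled, so $\ell_k=\ell_j$ for some $k\ne j$. Two components determine a point, so the whole point lies in the image of $e^{\ell_j}$. This contradicts the fact that $\mathcal P_{i-1}$ is sum-free. Hence $\mathcal P_i$ is a picture.

The points of $\mathcal P_i$ over $\zeta$ with zero $H_0^{\mathcal L}$-coordinates form a copy of $Z(W^{d'})$. A monochromatic line $\ell$ in this copy gives the required embedding $e^\ell$.

*Conclusion.* Take $\mathcal A=\mathcal P_m$. Given a coloring, go back from $\mathcal P_m$ to $\mathcal P_0$. We obtain a copy of $\mathcal P_0$ in which the color of a point of type $J$ over $\zeta^i$ depends only on $i$. This defines a coloring of $\Sigma^d$. The copy of $\mathcal A'$ belonging to a monochromatic line has all its points of type $J$ in one color. ∎

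## 4. Sampling by random linear maps

All Hilbert spaces below are complex and finite-dimensional, and all projections are orthogonal. We write $\|\cdot\|$ for the operator norm. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$.

The next lemma is an operator version of the rank-counting argument of Zyablov and Pinsker [23] for random linear codes. It is essential that the constant $C$ does not depend on $U$.

**Lemma 5.** *Let $0<\gamma<1$ and $C=p^{6/\gamma}$, and let $\nu$ be sufficiently large in terms of $p$, $\gamma$, and $|U|$. Let $\Pi_x$, $x\in V$, be mutually orthogonal projections on a space of dimension at most $4\nu^2$. Let $Q$ be a projection with $\|\Pi_xQ\|\le\nu^{-\gamma}$ for all $x$. If $\xi:U\to\mathbb R$ and $L:V\to U$ is a uniformly random linear map, then with probability at least $1-4/\nu$,*
$$\Big\|Q\Big(\sum_{x\in V}\xi(Lx)\Pi_x\Big)Q\Big\|\le C\|\hat\xi\|_\infty.$$

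*Proof.* We may assume that $\|\hat\xi\|_\infty=1$. Denote the self-adjoint operator on the left by $M$. For a linear functional $\varphi$ on $U$, define the contraction
$$T_\varphi=\sum_x\exp(2\pi\mathrm i\,\varphi(Lx)/p)\,\Pi_x.$$
Expanding $\xi$ in characters gives, for every $m\geq1$,
$$\|M\|^m\le\|M^m\|_F\le\sum_{\varphi_1,\dots,\varphi_m}\|QT_{\varphi_m}Q\cdots QT_{\varphi_1}Q\|_F. \tag{4}$$

Suppose that $\varphi_i$ is not in the span of its predecessors. Then $\varphi_i\circ L$ is uniform and independent of $\varphi_1\circ L,\dots,\varphi_{i-1}\circ L$. For an operator $Y$ determined by the latter, orthogonality of characters gives the conditional expectation
$$\mathbb E\|QT_{\varphi_i}Y\|_F^2=\sum_x\|Q\Pi_xY\|_F^2\le\nu^{-2\gamma}\|Y\|_F^2.$$
The other factors do not increase the Frobenius norm, and $\|Q\|_F\le2\nu$. So a term of (4) whose functionals have rank $\rho$ has expectation at most $2\nu\cdot\nu^{-\gamma\rho}$. There are at most $|U|^\rho p^{\rho m}$ such terms.

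Take $m=\lfloor\frac\gamma2\log_p\nu\rfloor$. For large $\nu$,
$$\mathbb E\|M\|^m\le2\nu\sum_{\rho\ge0}\big(|U|\nu^{-\gamma/2}\big)^\rho\le4\nu.$$
Also $m\ge\frac\gamma3\log_p\nu$, so $C^m\ge\nu^2$. Markov's inequality completes the proof. ∎

We also need to pass from operators to projections.

**Lemma 6.** *Let $F_1,\dots,F_s$ be operators on a Hilbert space, and let $\lambda>0$. Let $Q$ be the spectral projection of $\sum_iF_iF_i^*$ for the eigenvalues above $\lambda$. Then $\|(I-Q)F_i\|\le\sqrt\lambda$. If a projection $\Pi$ satisfies $\|\Pi F_i\|\le\lambda$ for all $i$, then $\|\Pi Q\|\le\sqrt{s\lambda}$.*

*Proof.* With $Y=\sum_iF_iF_i^*$, we have $(I-Q)Y(I-Q)\preceq\lambda I$ and $Q\preceq Y/\lambda$. ∎

## 5. A lower bound on positive semidefinite rank

Let $(H;A_1,A_2,A_3)$ be sum-free, let $\Omega\subseteq Z(V)$, and let $0<\tau\le1$. For a linear map $L:V\to H$ and $y\in\Omega$, write $Ly=(Ly_1,Ly_2,Ly_3)$. We study the nonnegative matrix
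$$S(L,y)=3-|J(Ly)|-\tau. \tag{5}$$

We first extract Gram matrices from a small factorization of $S$. Throughout this section, $i,k\in\{0,1,2,3\}$ and $j\in[3]$. Given the densities of Lemma 3, define for $u\in Z(U)$
$$T_{ik}=\{i,k\}\setminus\{0\},\qquad\mu_{ik}(u)=\prod_{j\in T_{ik}}\mu_j(u_j).$$
Expectations over $u$ are uniform on $Z(U)$. Any two components of $u$ are independent, so $\mathbb E\,\mu_{ik}=1$.

**Proposition 2.** *Let $0<\epsilon<1$ and $\delta>0$. Put $C=p^{150/\epsilon}$, and take $U$ and $\mu_j$ from Lemma 3 with $\eta=\delta/(650C^2)$. For every sum-free system on a space $H$, there is $\kappa$ with the following property. If $|\Omega|\ge\kappa|V|$ and $S$ has psd rank at most $|\Omega|^{1-\epsilon}$, then there are real numbers $G_{ik}(z)$, $z\in Z(H)$, such that*

(a) $|G_{ik}(z)|\le50C$,

(b) $\big|\sum_{i,k}G_{ik}(z)-(3-|J(z)|-\tau)\big|\le\delta$,

*and, for every affine injection $e$ of $U$ into $H$,*

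(c) $\big|\mathbb E\,(\mu_j(u_j)-1)\,G_{ik}(e(u))\big|\le\delta$ *whenever* $j\notin\{i,k\}$,

(d) $\sum_{i,k}\mathbb E\,\mu_{ik}(u)\,G_{ik}(e(u))\ge-\delta$.

*Proof.* Put $\nu=|\Omega|$. The notation $o(1)$ refers to $\kappa\to\infty$ with $p,\epsilon,\delta,U,H$ fixed, and is uniform in all other data. We choose $L$ at random and impose a bounded number of events, each of probability $1-o(1)$. Lemma 5 is always used with $\gamma=\epsilon/25$.

*Step 1. Decomposing the factorization.* Let $S(L,y)=\operatorname{tr}(\Phi_L\Psi_y)$, with factors of order $R\le\nu^{1-\epsilon}$. Put $\mathcal H=\bigoplus_{y\in\Omega}\mathbb C^R$. Let $\Pi_y$ project onto the summand $y$, and let $\Pi_{j,x}=\sum_{y:y_j=x}\Pi_y$ for $x\in V$.

Let $g:\mathbb C^R\to\mathcal H$ have the blocks $\nu^{-1/2}\Psi_y^{1/2}\Phi_L^{1/2}$. Then
$$\|\Pi_yg\|_F^2=S(L,y)/\nu,\qquad\|g\|_F^2\le3. \tag{6}$$
Let $P$ project onto $\{(\Psi_y^{1/2}w)_y:w\in\mathbb C^R\}$. This projection does not depend on $L$, has rank at most $R$, and satisfies $Pg=g$.

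Put $\theta=\nu^{-\epsilon/3}$. Let $E_j$ be the spectral projection of $\sum_x\Pi_{j,x}P\Pi_{j,x}$ for the eigenvalues above $\theta$. It commutes with every $\Pi_{j,x}$, and
$$\operatorname{tr}E_j\le R/\theta,\qquad\|\Pi_{j,x}(I-E_j)P\|\le\sqrt\theta. \tag{7}$$
Call $y$ *good* if $\operatorname{tr}(\Pi_yE_j)\le\theta$ for all $j$. At most $3R/\theta^2=o(\nu)$ elements are not good. Let $\Pi^\circ$ project onto the good summands, and put
$$F_j=\Pi^\circ E_j,\qquad F_0=\Pi^\circ(I-E_1-E_2-E_3)P,\qquad g_i=F_ig.$$
Then $\sum_ig_i=\Pi^\circ g$ and $\|F_i\|\le2$. The operators $F_i$ do not depend on $L$, and $F_j$ commutes with every $\Pi_{j,x}$. With $\lambda=3\sqrt\theta$, we claim that
$$\|\Pi_{j,x}F_i\|\le\lambda\qquad\text{whenever }i\ne j. \tag{8}$$

First let $i\in[3]\setminus\{j\}$. The operator $\Pi_{j,x}F_i$ is block diagonal with respect to the projections $\Pi_{i,x'}$. Two components determine an element of $\Omega$, so each block is zero or equals $\Pi_yE_i$ for one good $y$. Its norm is therefore at most $\sqrt\theta$. For $i=0$, use this bound, (7), and the identity
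$$F_0=\Pi^\circ(I-E_j)P-\sum_{k\in[3]\setminus\{j\}}F_kP.$$
This proves (8).

*Step 2. Properties (a) and (b).* Let $\Pi^z=\sum_{y:Ly=z}\Pi_y$, and define
$$G_{ik}(z)=|H|^2\operatorname{Re}\langle\Pi^zg_i,\Pi^zg_k\rangle.$$

Modulo any fixed subspace of dimension at most two, $y_1$ and $y_2$ are linearly dependent for at most $p^4|V|$ elements $y\in Z(V)$. So $y_1,y_2,y_1',y_2'$ are linearly independent for all but an $o(1)$ fraction of the pairs $(y,y')\in\Omega^2$. For these pairs, $Ly$ and $Ly'$ are independent and uniform on $Z(H)$. By Chebyshev's inequality, with probability $1-o(1)$ every $z$ has $(|H|^{-2}+o(1))\nu$ preimages in $\Omega$. Since $\sum_{i,k}G_{ik}(z)=|H|^2\|\Pi^z\Pi^\circ g\|_F^2$, property (b) follows from (6).

For $h\in H$, put $\Pi_j^h=\sum_{x:Lx=h}\Pi_{j,x}$. Lemma 6 and (8) give a projection $Q$ with
$$\|(I-Q)F_1\|=o(1),\qquad\|\Pi_{2,x}Q\|\le\sqrt\lambda\le\nu^{-\gamma}.$$
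Apply Lemma 5 with target space $H$ to the indicator function of $h$, whose Fourier coefficients have modulus $1/|H|$. With probability $1-o(1)$, we get $\|\Pi_2^hF_1\|^2\le C/|H|+o(1)$ for all $h$. Now
$$\Pi^zg_1=\Pi_2^{z_2}F_1\Pi_1^{z_1}g,\qquad\|\Pi_1^{z_1}g\|_F^2\le3/|H|+o(1).$$
Hence $G_{11}(z)\le3C+o(1)$. The same holds for $G_{22}$ and $G_{33}$. Since $g_0=\Pi^\circ g-g_1-g_2-g_3$, the triangle inequality gives $G_{00}(z)\le48C+o(1)$. The Cauchy–Schwarz inequality proves (a).

*Step 3. Property (c).* Fix an affine injection $e_j(u)=Tu+\beta_j$ and a linear left inverse $T'$ of $T$. The maps
$$L'=T'L:V\to U,\qquad L''=L\bmod T(U):V\to H/T(U)$$
are independent and uniform. We condition on $L''$. This determines the projection $\Pi^e=\sum_{u\in Z(U)}\Pi^{e(u)}$. Put
$$F_i^e=\Pi^eF_i,\qquad g_i^e=\frac{|H|}{|U|}F_i^eg,\qquad M_j=\sum_x\mu_j(L'x-T'\beta_j)\Pi_{j,x},\qquad M_0=I.$$
The operators $F^e_i$ still satisfy (8), and $F_j^e$ commutes with every $\Pi_{j,x}$. On the range of $\Pi^{e(u)}$, the operator $M_j$ is multiplication by $\mu_j(u_j)$. Consequently, for $J\subseteq[3]$,
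$$\operatorname{Re}\Big\langle g_i^e,\prod_{j\in J}M_j\,g_k^e\Big\rangle=\mathbb E\prod_{j\in J}\mu_j(u_j)\,G_{ik}(e(u)). \tag{9}$$
In particular, (a) implies that $\|g_i^e\|_F^2$ and $\langle g_i^e,M_ig_i^e\rangle$ are at most $50C$.

Apply Lemma 6 to the three operators $F_i^e$ with $i\ne j$. We obtain a projection $Q_j$, determined by $L''$, such that
$$\|\Pi_{j,x}Q_j\|\le\nu^{-\gamma},\qquad\|(I-Q_j)g_i^e\|_F=o(1)\quad(i\neq j).$$
Lemma 5, applied to $L'$, gives $\|Q_j(M_j-I)Q_j\|\le C\eta$ with probability $1-o(1)$. By (9) and $\|M_j\|\le|U|$, the left-hand side of (c) is at most $50C^2\eta+o(1)<\delta$.

*Step 4. Property (d).* We keep the conditioning on $L''$. Apply Lemma 6 to each $F_i^e$ separately, and denote the resulting projection by $P_i$. Then $P_j$ commutes with every $\Pi_{j,x}$, and $\|\Pi_{j,x}P_i\|\le\sqrt\lambda$ for $i\ne j$. Since $M_i$ commutes with $F_i^e$, we also have
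$$\|(I-P_i)M_ig_i^e\|_F=o(1). \tag{10}$$

On $\mathcal H^4$, define the self-adjoint operator $\mathbf D$ with blocks $P_iP_k$ for $i\ne k$ and with zero diagonal blocks. Adding $\operatorname{diag}(P_i)$ gives a Gram operator, so $\mathbf D\succeq-I$. Let $\mathbf Q$ be the spectral projection of $\mathbf D$ for the eigenvalues below $-\lambda^{1/4}$. Then
$$\mathbf D\succeq-\mathbf Q-\lambda^{1/4}I. \tag{11}$$

Let $\boldsymbol\Pi_{j,x}$ act as $\Pi_{j,x}$ on block $j$ and as zero on the other blocks. For $k\ne j$,
$$\|\Pi_{j,x}P_jP_k\|=\|P_j\Pi_{j,x}P_k\|\le\sqrt\lambda.$$
Thus $\|\boldsymbol\Pi_{j,x}\mathbf D\|\le3\sqrt\lambda$. On the range of $\mathbf Q$, the inverse of $\mathbf D$ has norm at most $\lambda^{-1/4}$. So, for large $\nu$,
$$\|\boldsymbol\Pi_{j,x}\mathbf Q\|\le3\lambda^{1/4}=3^{5/4}\nu^{-\epsilon/24}\le\nu^{-\gamma}.$$

The projection $\mathbf Q$ is determined by $L''$. Put $\mathbf M=\operatorname{diag}(M_i)\succeq0$. Applying Lemma 5 once for each $j$ gives $\|\mathbf Q\mathbf M\mathbf Q\|\le1+3C\eta$ with probability $1-o(1)$. With $\mathbf g=(g_i^e)_i$, it follows that
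$$\|\mathbf Q\mathbf M\mathbf g\|_F^2\le\|\mathbf Q\mathbf M^{1/2}\|^2\,\|\mathbf M^{1/2}\mathbf g\|_F^2\le(1+3C\eta)\langle\mathbf g,\mathbf M\mathbf g\rangle. \tag{12}$$

By (9) and (10), the left-hand side of (d) equals
$$\langle\mathbf g,\mathbf M\mathbf g\rangle+\langle\mathbf M\mathbf g,\mathbf D\mathbf M\mathbf g\rangle+o(1).$$
By (11) and (12), this is at least
$$-3C\eta\langle\mathbf g,\mathbf M\mathbf g\rangle-o(1)\ge-600C^2\eta-o(1)>-\delta.$$

The number of affine injections depends only on $U$ and $H$. So, for large $\kappa$, some $L$ satisfies all the required events. ∎

The bound in (a) does not depend on $H$. We can therefore fix the number of colors first and choose $H$ by Theorem 1 afterward.

**Theorem 2.** *For every prime $p$, $0<\epsilon<1$, and $0<\tau\le1$, there are a sum-free system and a constant $\kappa$ such that the matrix (5) has psd rank greater than $|\Omega|^{1-\epsilon}$ for all $V$ and all $\Omega\subseteq Z(V)$ with $|\Omega|\ge\kappa|V|$.*

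*Proof.* Put $\delta=\tau/2000$, and take $C$ and $\mathcal B=(U;B_1,B_2,B_3)$ as in Proposition 2. For $j\in[3]$ and $J\subseteq[3]\setminus\{j\}$ with $|J|\le1$, define a system $\mathcal B_{j,J}$ on $U$. Its $j$th set is $B_j$, a set with index in $J$ is all of $U$, and the remaining sets are empty. At least one set is empty, so this system is sum-free. A point $u$ has type $J\cup\{j\}$ if $u_j\in B_j$ and type $J$ otherwise.

By Lemma 4, the system $\mathcal B$ and all systems $\mathcal B_{j,J}$ embed into one sum-free system $\mathcal A'$. All seven types occur in it. Let $\mathcal A$ be given by Theorem 1 for $\mathcal A'$ and $r=\lceil100C/\delta+2\rceil^{16}$. Take $\kappa$ from Proposition 2 for $\mathcal A$.

Suppose that the psd rank is at most $|\Omega|^{1-\epsilon}$. Color each point $z$ of $\mathcal A$ by the sixteen integers $\lfloor G_{ik}(z)/\delta\rfloor$. By (a), at most $r$ colors occur. We obtain a copy of $\mathcal A'$ and numbers $\Gamma_{ik}(J)$, $J\subsetneq[3]$, such that on this copy
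$$|G_{ik}(z)-\Gamma_{ik}(J(z))|\le\delta. \tag{13}$$

In the system $\mathcal B_{j,J}$,
$$\mathbb E\,(\mu_j(u_j)-1)\Gamma_{ik}(J(u))=\Big(1-\frac{|B_j|}{|U|}\Big)\big(\Gamma_{ik}(J\cup\{j\})-\Gamma_{ik}(J)\big).$$
If $j\notin\{i,k\}$, then (c), (13), and $\mathbb E|\mu_j-1|\le2$ bound the absolute value of the left-hand side by $3\delta$. Hence $|\Gamma_{ik}(J\cup\{j\})-\Gamma_{ik}(J)|\le6\delta$. Removing at most two elements from a type gives
$$|\Gamma_{ik}(J)-\Gamma_{ik}(J\cap T_{ik})|\le12\delta\qquad\text{for all }J\subsetneq[3]. \tag{14}$$

Now consider the copy of $\mathcal B$. Every point in the support of $\mu_{ik}$ has a type containing $T_{ik}$. So (d), (13), and (14) give
$$\sum_{i,k}\Gamma_{ik}(T_{ik})\ge-\delta-16\cdot13\delta=-209\delta. \tag{15}$$

On the other hand, $T_{ik}\neq[3]$, and therefore $\sum_{J\subseteq[3]}(-1)^{|J|}\Gamma_{ik}(J\cap T_{ik})=0$. Isolating the term $J=[3]$, we get
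$$\sum_{i,k}\Gamma_{ik}(T_{ik})=\sum_{J\subsetneq[3]}(-1)^{|J|}\sum_{i,k}\Gamma_{ik}(J\cap T_{ik}).$$
By (b), (13), and (14), each inner sum is within $209\delta$ of $3-|J|-\tau$. The right-hand side is thus at most
$$(3-\tau)-3(2-\tau)+3(1-\tau)+7\cdot209\delta=-\tau+1463\delta.$$
Together with (15), this gives $\tau\le1672\delta<\tau$, a contradiction. ∎

## 6. Knapsack, group, and subadditive polyhedra

We now transfer Theorem 2 to integer capacities. Recall that $t$ is the number of exact triples.

**Theorem 3.** *Let $0<\epsilon<1$ and $0<\tau\le1$. Suppose that $b$ is sufficiently large in terms of $\epsilon$ and $\tau$, and that $t\ge b^{1+\epsilon}$. Then the matrix*
$$\big(|\sigma\setminus A|-\tau\big)_{A,\sigma}, \tag{16}$$
*indexed by the avoiding sets $A\subseteq N_1\cup N_2\cup N_3$ and the exact triples $\sigma$, has psd rank at least $tb^{-\epsilon}+1$.*

*Consequently, $\operatorname{sxc}(K)\ge tb^{-\epsilon}$ for every convex set $K\subseteq\mathbb R^n$ that contains the incidence vectors of the exact triples and satisfies*
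$$\sum_{i\notin A}x_i\ge\tau\quad\text{for all avoiding }A\text{ and all }x\in K\text{ with }c^Tx=b. \tag{17}$$

*Proof.* Choose a prime $p$ with $(2p)^{\epsilon/4}\ge4$. Let $m$ be the least integer with $(2p)^m\ge b$, and put $V=\mathbb F_p^m$. Then $4^m\le4b^{\epsilon/4}$ and $|V|\le pb$.

For an integer $0\le a<(2p)^m$, let $d(a)\in V$ be its vector of base-$2p$ digits, reduced modulo $p$. Let $D$ be the set of such integers whose digits are all below $p$. The map $d$ is injective on $D$. Adding two elements of $D$ produces no carry, so
$$d(a+a')=d(a)+d(a')\qquad\text{for }a,a'\in D. \tag{18}$$

Choose integers $s_1,s_2$ independently and uniformly from $(-(2p)^m,(2p)^m]$. Keep an exact triple $(i_1,i_2,i_3)$ if $c_{i_1}-s_1\in D$ and $c_{i_2}-s_2\in D$. Each triple is kept with probability $4^{-m-1}$. Fix $s_1,s_2$ for which at least $tb^{-\epsilon/4}/16$ triples are kept.

Let $N_j'\subseteq N_j$ consist of the items that occur in a kept triple. Give them the labels
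$$y(i)=\begin{cases}d(c_i-s_1)&\text{if }i\in N_1',\\ d(c_i-s_2)&\text{if }i\in N_2',\\ -d(b-s_1-s_2-c_i)&\text{if }i\in N_3'.\end{cases}$$
Every exact triple in $N_1'\times N_2'\times N_3'$ is kept, and its labels sum to zero by (18). Its first two labels determine it. So the label triples form a set $\Omega\subseteq Z(V)$ with
$$tb^{-\epsilon/4}/16\le|\Omega|\le b^2.$$
In particular, $|\Omega|/|V|\ge b^{3\epsilon/4}/(16p)$, which tends to infinity.

Take the system $(H;A_1,A_2,A_3)$ of Theorem 2 for $p$, $\epsilon/4$, and $\tau$. For a linear map $L:V\to H$, put
$$A(L)=\bigcup_{j\in[3]}\{i\in N_j':Ly(i)\in A_j\}.$$
Since the system is sum-free, $A(L)$ contains no exact triple. By Lemma 2, it is avoiding. The entries of (16) for the sets $A(L)$ and the kept triples are exactly those of (5). Hence, for large $b$, the psd rank is at least
$$|\Omega|^{1-\epsilon/4}\ge|\Omega|\,b^{-\epsilon/2}\ge tb^{-3\epsilon/4}/16\ge tb^{-\epsilon}+1.$$

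Finally, adding the equation $c^Tx=b$ does not increase the size of a formulation. The statement about $K$ follows from Lemma 1. ∎

We can now prove (1).

**Corollary 1.** *For every $\epsilon>0$ and all sufficiently large $b$,*
$$b^{2-\epsilon}\le\operatorname{sxc}(PX)<b^2$$
*for the master instance and for all but an $O(1/b)$ fraction of the capacity sets contained in $\{1,\dots,b-1\}$. For these instances, the same lower bound and an upper bound $O(b^2)$ hold if the cover constraint is replaced by $c^Tx\le b$ or $c^Tx=b$, and also if the variables are binary.*

*Proof.* Any two integers from $[0.265b,0.275b]$ and $[0.315b,0.325b]$, respectively, extend to an exact triple of the master instance. So this instance has $t=\Theta(b^2)$.

For a uniformly random set of capacities, $\mathbb E\,t=\Theta(b^2)$. Each triple meets $O(b)$ others, so the variance is $O(b^3)$. Thus $t=\Theta(b^2)$ with probability $1-O(1/b)$.

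In each variant, the equation $c^Tx=b$ defines a face that is the convex hull of the solutions satisfying it. So (17) holds with $\tau=1$, and Theorem 3 with a smaller $\epsilon$ gives the lower bound. The upper bounds follow from Proposition 1 and the analogous dynamic programming formulations [13]. ∎

Since $\tau$ may be less than one, the bound also applies to relaxations.

**Corollary 2.** *Let $\epsilon>0$, let $\delta>0$ be sufficiently small, and consider the master instance with $b=\lfloor1/(3\delta)\rfloor$. If a convex set $K\supseteq PX$ satisfies*
$$(1+\delta)\inf_{x\in K}w^Tx\ge\min_{x\in X}w^Tx\qquad\text{for all }w\ge0,$$
*then $\operatorname{sxc}(K)\ge(1/\delta)^{2-\epsilon}$.*

*Proof.* On $K$, the left-hand side of (2) is at least $(b+1)/(1+\delta)\ge b+\frac12$. So (17) holds with $\tau=\frac12$, and Theorem 3 applies. ∎

For $0<b<q$, Gomory's master cyclic group polyhedron is
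$$P(q,b)=conv\Big\{x\in\mathbb Z_+^{q-1}:\sum_i ix_i\equiv b\pmod q\Big\}.$$

**Corollary 3.** *Uniformly in $b$, $\operatorname{sxc}(P(q,b))=q^{2-o(1)}$.*

*Proof.* The shortest path formulation on the group has $q(q-1)$ arcs, which gives the upper bound. By the symmetry $i\mapsto q-i$, we may assume that $b\ge q/2$. The inequality $\sum_iix_i\ge b$ is valid. Setting it to equality and putting $x_i=0$ for $i\ge b$ gives the equality polytope of the master instance with demand $b$. Corollary 1 applies. ∎

The last corollary concerns the subadditivity conditions that underlie sequence-independent lifting. Let
$$\mathcal S_b=\{\Theta\in\mathbb R^{\{1,\dots,b\}}:\Theta(a)+\Theta(a')\ge\Theta(a+a')\text{ whenever }a+a'\le b\}.$$

**Corollary 4.** *We have $\operatorname{sxc}(\mathcal S_b)=b^{2-o(1)}$.*

*Proof.* The definition gives the upper bound. For the lower bound, take the master instance and identify items with their capacities. For an avoiding set $A\subseteq N_1\cup N_2\cup N_3$, let $\Theta_A(a)=0$ if $a$ is a nonnegative integer combination of elements of $A$, and let $\Theta_A(a)=1$ otherwise. Then $\Theta_A\in\mathcal S_b$ and $\Theta_A(b)=1$. For $a\le0.42b$, we have $\Theta_A(a)=0$ if and only if $a\in A$.

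For an exact triple $\sigma$, the function $\sum_{a\in\sigma}\Theta(a)-\Theta(b)$ is nonnegative on $\mathcal S_b$. Its value at $\Theta_A$ is $|\sigma\setminus A|-1$. These values form the transpose of (16) with $\tau=1$. Lemma 1 and Theorem 3 complete the proof. ∎

## 7. Conclusion

Measured by the demand, the dynamic programming formulation of the integer knapsack cover polyhedron has the best possible exponent among all semidefinite formulations. This holds in the worst case and for almost all capacity sets. The elementary inequalities (2) are already responsible for the bound.

Two questions remain open. First, the term $o(1)$ comes from repeated use of the Hales–Jewett theorem and tends to zero extremely slowly. We do not know whether the master instance needs semidefinite size $\Omega(b^2)$. Second, Theorem 3 uses only solutions with three items, so it never gives more than $n^2$. It does not decide whether the size $O(nb)$ of Proposition 1 is optimal for semidefinite formulations when $n$ is polynomially smaller than $b$.

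## References

[1] N. Alon, *Explicit Ramsey graphs and orthonormal labelings*, Electron. J. Combin., 1 (1994), R12.

[2] J. Aráoz, L. Evans, R. E. Gomory, and E. L. Johnson, *Cyclic group and knapsack facets*, Math. Program., 96 (2003), pp. 377–408.

[3] G. Averkov, *Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization*, SIAM J. Appl. Algebra Geom., 3 (2019), pp. 128–151.

[4] D. Avis and H. R. Tiwary, *On the extension complexity of combinatorial polytopes*, Math. Program., 153 (2015), pp. 95–115.

[5] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer, *Approximate constraint satisfaction requires large LP relaxations*, J. ACM, 63 (2016), article 34.

[6] L. Chen, J. Lian, Y. Mao, and G. Zhang, *From Convolution to Knapsack Approximation*, arXiv:2611.22809, 2026.

[7] H. Fawzi, *On representing the positive semidefinite cone using the second-order cone*, Math. Program., 175 (2019), pp. 109–118.

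[8] P. Frankl, R. L. Graham, and V. Rödl, *Induced restricted Ramsey theorems for spaces*, J. Combin. Theory Ser. A, 44 (1987), pp. 120–128.

[9] R. E. Gomory, *Some polyhedra related to combinatorial problems*, Linear Algebra Appl., 2 (1969), pp. 451–558.

[10] J. Gouveia, P. A. Parrilo, and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res., 38 (2013), pp. 248–264.

[11] J. Gouveia, R. Z. Robinson, and R. R. Thomas, *Polytopes of minimum positive semidefinite rank*, Discrete Comput. Geom., 50 (2013), pp. 679–699.

[12] A. W. Hales and R. I. Jewett, *Regularity and positional games*, Trans. Amer. Math. Soc., 106 (1963), pp. 222–229.

[13] V. Kaibel, *Extended formulations in combinatorial optimization*, Optima, 85 (2011); arXiv:1104.1023.

[14] J. R. Lee, P. Raghavendra, and D. Steurer, *Lower bounds on the size of semidefinite programming relaxations*, in Proceedings of the 47th ACM Symposium on Theory of Computing, 2015, pp. 567–576.

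[15] D. R. Mazur, *Integer Programming Approaches to a Multi-Facility Location Problem*, Ph.D. thesis, Johns Hopkins University, 1999.

[16] J. Nešetřil and V. Rödl, *The partite construction and Ramsey set systems*, Discrete Math., 75 (1989), pp. 327–334.

[17] N. Pelleriti and S. Pokutta, *Exponential Lower Bounds for Linear and Semidefinite Formulations and Their Approximations via Bounded Independence*, arXiv:2612.35578, 2026.

[18] N. Pelleriti and S. Pokutta, *A Near-Cubic Lower Bound on the Extension Complexity of the Spanning Tree Polytope*, arXiv:2612.14834, 2026.

[19] Y. Pochet and L. A. Wolsey, *Integer knapsack and flow covers with divisible coefficients: Polyhedra, optimization and separation*, Discrete Appl. Math., 59 (1995), pp. 57–74.

[20] S. Pokutta and M. Van Vyve, *A note on the extension complexity of the knapsack polytope*, Oper. Res. Lett., 41 (2013), pp. 347–350.

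[21] H. Yaman, *The integer knapsack cover polyhedron*, SIAM J. Discrete Math., 21 (2007), pp. 551–572.

[22] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci., 43 (1991), pp. 441–466.

[23] V. V. Zyablov and M. S. Pinsker, *List concatenated decoding*, Problemy Peredachi Informatsii, 17 (1981), no. 4, pp. 29–33.
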